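\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\out}{\mathrm{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Solvability of the Fixed-Point Equation for Structured Perfect Bayesian Equilibrium Can Be Equivalent to the Continuum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured perfect Bayesian equilibria (SPBE) of dynamic games with private types are computed from a fixed-point equation posed on the whole space of common beliefs. Sinha and Anastasopoulos asked for a characterization of the games in which this equation has a solution. We determine the exact logical complexity of that question for finite games with rational data. Solvability is an existential second-order sentence about the real field, and every such sentence can be translated effectively into a game whose equation is solvable if and only if the sentence is true. The games are specially constructed, but they are zero-sum, with two agents and a static type known to one of them. One game works for all discount factors in a prescribed compact subinterval of $(0,1)$ and for all horizons from two periods to infinity. It follows that no parameter-free formula of second-order arithmetic characterizes solvability, and that existence of a Borel solution is $\Sigma^1_2$-complete. Each of our games has an SPBE for every single prior, so the difficulty lies in finding one rule for all priors. We give a concrete game whose equation is solvable if and only if the continuum hypothesis holds.
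\end{abstract}

\section{Introduction}

A finite discounted stochastic game with a publicly observed state always has a stationary equilibrium~\cite{fink}. It is described by one system of equations indexed by the states. When agents have private types, the natural replacement for the state is the common belief about those types. Actions then reveal information, and the motion of the state depends on the very strategies that one is trying to compute.

Nayyar et al.\ used the common belief as a state for team problems~\cite{nmt}, and then for games in which beliefs do not depend on strategies~\cite{nglb}. Backward recursions for finite horizon games with signaling appear in~\cite{vsa,ott}. Our starting point is the work of Sinha and Anastasopoulos~\cite{sa} on the infinite horizon. They give a single fixed-point equation on the belief space and prove that each bounded solution generates a perfect Bayesian equilibrium, called structured (SPBE). They close by asking which games admit such an equilibrium, and they identify this question with the solvability of their equation.

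Sufficient conditions are given in~\cite{vsa}. General existence of belief-based equilibria was conjectured in~\cite{ott} and refuted by Tang et al.~\cite{teams,tst}. The obstruction is that one belief can be reached along two histories that require different mixed actions. A similar effect was known in bargaining~\cite{flt}. The examples of~\cite{teams,tst} involve one prior and finitely many histories. They leave open whether the solvable games can be described by some condition on their data.

Two other lines of work are related. Games with a continuum of states can lack measurable or stationary equilibria~\cite{simon,levy}, and existence of a Nash equilibrium with prescribed payoffs is undecidable in finite stochastic games~\cite{uw}. Outside game theory, Ben-David et al.~\cite{bd} found a learning problem whose solvability depends on the size of the continuum, and Todor\v{c}evi\'c and Vidny\'anszky~\cite{tv} used $\Sigma^1_2$-completeness to rule out simple characterizations of Borel colorability. We follow these last two papers in using logic to show that a characterization cannot exist.

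\subsection*{Contributions}

We prove that solvability of the equation of~\cite{sa} can express any existential second-order sentence about the real field (Theorem~\ref{thmain}). This already happens in the discounted zero-sum repeated games of Aumann and Maschler~\cite{am}, where one agent knows a static type. It also happens with two periods, although the value for a given prior is then computed by a linear program~\cite{ls}. It persists if strategies may depend on time and off-path beliefs may be chosen freely. There are three main consequences.

First, for rational games, no parameter-free formula of second-order arithmetic characterizes solvability (Corollary~\ref{cor}). Undecidability would only exclude algorithms. This result excludes every criterion that can be written with quantifiers over integers, reals, sequences, continuous functions or Borel functions. If only Borel solutions are admitted, the problem is $\Sigma^1_2$-complete.

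Second, there is a finite game whose equation is solvable if and only if the continuum hypothesis (CH) holds (Theorem~\ref{thch}). If the usual axioms of set theory (ZFC) are consistent, they do not decide whether the hypothesis of the main theorem of~\cite{sa} holds for this game.

Third, a game can have an SPBE for every prior while its equation has no solution on the whole belief space. The two questions identified in~\cite{sa} are therefore different. For the same reason, solvability of the finite horizon recursion at every belief cannot be inferred from existence of SPBE, as is done in~\cite{vasal}.

Our method is as follows. At certain beliefs the uninformed agent is indifferent, so a solution has one free number at each of them. This number selects a supergradient of the value function, the dual variable of~\cite{dm,ros}. As in~\cite{flt,teams}, earlier signaling incentives restrict it. We design a game in which different priors impose different restrictions, and these restrictions together encode an arbitrary sentence. The games rely on exact ties between rewards. We make no claim about generic games or approximate solutions.

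Section~\ref{secmodel} states the model and the equation. Section~\ref{secgame} builds a game from a combinatorial selection problem. Section~\ref{secmain} reduces sentences to selection problems and contains the central result. Section~\ref{secex} gives the example for CH.

\section{Model for Dynamic Game}\label{secmodel}

We use the model of~\cite{sa}. Each of $N$ agents privately observes a type in a finite set $\mX^i$ and takes a public action in a finite set $\mA^i$. Initial types are independent. Given the action profile $a$, they move independently according to kernels $Q^i(\cdot\mid x^i,a)$. Agent $i$ collects rewards $R^i(x,a)$, discounted by $\delta\in(0,1)$, over a horizon $T\in\{2,3,\dots,\infty\}$. There is no terminal reward.

A common belief is an element $\pi$ of $\prod_i\Delta(\mX^i)$. Given prescriptions $\gamma^i:\mX^i\to\Delta(\mA^i)$, the next belief $F(\pi,\gamma,a)$ is obtained by conditioning each $\pi^i$ on $a^i$ and then applying $Q^i$. The conditioning is skipped if $a^i$ has probability zero. The equation asks for maps $\theta_t$ and bounded functions $V^i_t$ such that, for all $t,\pi,i,x^i$ and with $\gamma=\theta_t[\pi]$,
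\begin{multline}\label{eqfp}
V^i_t(\pi,x^i)=\max_{a^i}\ \mathbb{E}^{\gamma^{-i},\pi^{-i}}\big[R^i(X,A)\\
+\delta V^i_{t+1}\big(F(\pi,\gamma,A),X^{i\prime}\big)\mid x^i,a^i\big]
\end{multline}
and $\gamma^i(\cdot\mid x^i)$ is supported on maximizers. Here $X^{i\prime}$ is the next type. If $T<\infty$, then $V^i_{T+1}=0$. If $T=\infty$, nothing may depend on $t$. We call such a family a \emph{solution}. As in~\cite{sa}, no measurability is required, since the expectation is a finite sum. A solution is \emph{Borel} if all its maps are Borel.

An \emph{Aumann--Maschler game} is the case in which $N=2$, $R^2=-R^1$, agent 2 has one type, and the type of agent 1 never changes. For these games we write $\mX,\mA,V$ for $\mX^1,\mA^1,V^1$.

A prescription of agent 1 gives a \emph{splitting} $m=(m_a)_{a\in\mA}$ of $\pi$, where $m_a(x)=\pi(x)\gamma^1(a\mid x)$. Write $|m_a|$ for the sum of the entries of a nonnegative vector $m_a$. The next belief is $\nu_a=m_a/|m_a|$ if $m_a\ne0$, and $\nu_a=\pi$ otherwise. A mixed action of agent 2 gives an array $y(x,a)$ of expected rewards for agent 1. Since $\nu_a$ does not depend on the action of agent 2, the equation reduces to three conditions at each $(t,\pi)$:
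\begin{gather}
V_t(\pi,x)=\max_a\{y(x,a)+\delta V_{t+1}(\nu_a,x)\}\quad\forall x,\tag{E1}\\
m_a(x)>0\text{ only if $a$ attains this maximum},\tag{E2}\\
y\text{ minimizes }\langle m,y\rangle=\textstyle\sum_{x,a}m_a(x)y(x,a).\tag{E3}
\end{gather}
The minimum is over the mixed actions of agent 2. To recover~\eqref{eqfp}, put $V^2_t(\pi)=-\langle\pi,V_t(\pi,\cdot)\rangle$ and let types of probability zero take any maximizer.

We need one relaxation and one restriction of this notion. A \emph{weak solution} is a uniformly bounded family that satisfies (E1)--(E3), may depend on $t$ even if $T=\infty$, and may use any belief $\nu_a$, depending on $(t,\pi,a)$, when $m_a=0$. A \emph{solution on} $\mD$ is a solution defined only on a set $\mD$ of beliefs that is closed under $\pi\mapsto\nu_a$.

A solution on $\mD$ generates an SPBE for every prior in $\mD$, by the forward recursion of~\cite{sa}. Indeed, (E1) is the Bellman equation of each type of agent 1. The myopic choice (E3) is optimal for agent 2, whose actions affect neither beliefs nor the play of agent 1.

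\section{Game for a Selection Problem}\label{secgame}

In this section we define a combinatorial problem and a game whose equation is solvable exactly when the problem is. Fix a rational $\eta\in(0,\frac12]$ and put
\[
\sigma=1/\eta,\qquad H=1/\eta^2,\qquad M=4H.
\]
Throughout, $\delta\in[\eta,1-\eta]$ and $T\in\{2,\dots,\infty\}$ are arbitrary. The rewards will not depend on them. Note that $\sigma\delta\ge1$ and $\sigma\delta/(1-\delta)\le H$.

\subsection{Selection Problems}

Let $K_-$ and $K_+$ be disjoint nonempty finite sets with union $K$. Let $Z$ be the relative interior of $\Delta(K_-)$. We regard a pair $p=(z,w)\in\Delta(K_-)\times\Delta(K_+)$ as a vector in $\R^K$, so that $p/2$ is a distribution on $K$.

A set is \emph{semilinear} if it is a Boolean combination of finitely many rational half-spaces. A \emph{selection problem} is a semilinear set $E$ of ordered pairs of distinct points of $Z\times\Delta(K_+)$. Its elements are called \emph{conflicts}. A \emph{selection on} $Z'\subseteq Z$ is a map $\tau:Z'\to\Delta(K_+)$ whose graph contains no two points in conflict. A \emph{selection} is a selection on $Z$.

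The cells cut out by the defining hyperplanes give a computable decomposition $E=E_1\cup\dots\cup E_n$, where $E_j$ is the relative interior of a rational polytope. Let $P_j$ be its vertex set. Then $E_j$ consists of the convex combinations of $P_j$ with all weights positive.

\subsection{Types, Actions and Rewards}

The type set of the game $\Gamma_E$ is the disjoint union $\mX=K\cup\Phi$, where
\[
\Phi=K_-\times P_1\times\dots\times P_n .
\]
Types in $K$ are \emph{ordinary} and types in $\Phi$ are \emph{flags}. Let $s=-1$ on $K_-$, $s=1$ on $K_+$ and $s=0$ on $\Phi$. The \emph{bias} of a vector $\nu$ is $b(\nu)=\langle\nu,s\rangle$. We write $\mathbf 1$ with a subscript for an indicator vector.

The actions of agent 1 are $0$, $\out$, and the \emph{tests}
\[
\mT=\{*,1,1',\dots,n,n'\},\qquad J=2n+1.
\]
The \emph{legal} actions are $0$ and the tests for ordinary types, and $\out$ for flags. A flag $v=(k,(p_1,q_1),\dots,(p_n,q_n))$ carries a vector in $\R_+^K$ for each test:
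\[
C^v_j=p_j,\qquad C^v_{j'}=q_j,\qquad C^v_*=\mathbf 1_k+2\cdot\mathbf 1_{K_+}.
\]
Put $C_a(\pi)=\sum_v\pi(v)C_a^v$. Define a finite subset of $\R^{\mX}$ by
\[
\mL=\{\sigma s\}\cup\{\mathbf 1_v:v\in\Phi\}\cup\{\mathbf 1_k-2J\,\mathbf 1_\Phi:k\in K\}.
\]

Let $U$ be the rational polytope of all $u=(\xi,g,c,\lambda,\kappa)$ with the following components:
\begin{itemize}
\item individual taxes $\xi\in[0,M]^{K\times\mT}$ on the tests;
\item subsidies $g\in\R_+^K$, tied to a common tax $|g|\le M$ on the tests;
\item shares $c\in[0,1]^n$, which divide a unit bonus between the tests $j$ and $j'$;
\item weights $\lambda\in\R_+^{\mL}$ with $|\lambda|\le1$, and bets $\kappa\in\R^{\mT}$ with $|\kappa_a|\le M|\lambda|$ for each test $a$.
\end{itemize}
Put $\Lambda=\sum_{\ell\in\mL}\lambda_\ell\,\ell$, and define the bonuses
\[
B(k,j)=c_j,\quad B(k,j')=1-c_j,\quad B(k,*)=\tfrac12-\tfrac76s(k).
\]
For $k\in K$, $a\in\mT$ and $v\in\Phi$, the legal rewards are
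\begin{align*}
y(k,0)&=\Lambda(k)+g_k,\\
y(k,a)&=y(k,0)+B(k,a)-\xi(k,a)-|g|+\kappa_as(k),\\
y(v,\out)&=\Lambda(v)+\textstyle\sum_{k,a}\xi(k,a)C_a^v(k).
\end{align*}
These are affine in $u$. The pure actions of agent 2 are the vertices of $U$, so a mixed action amounts to a point of $U$.

Let $\bar R$ be a positive integer that bounds the legal rewards in absolute value. Every illegal action has reward $-3\bar R/\eta$. Each type has a legal action, so a bounded family satisfying (E1) has $|V_t|\le\bar R/\eta$. Hence an illegal action never attains the maximum in (E1), and we may restrict attention to legal splittings. For these,
\begin{align}
\langle m,y\rangle={}&\sum_{k,a}\xi(k,a)\big[C_a(\pi)(k)-m_a(k)\big]\nonumber\\
&+\sum_kg_k\Big[\pi(k)-\sum_a|m_a|\Big]+\sum_{k,a}B(k,a)m_a(k)\nonumber\\
&+\sum_\ell\lambda_\ell\langle\pi,\ell\rangle+\sum_a\kappa_ab(m_a),\label{eqpay}
\end{align}
where $k$ ranges over $K$ and $a$ over $\mT$.

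The idea is that the flags leave in the first period, and their proportions tell the ordinary types which posteriors to create. At an unbiased posterior, agent 2 is free to choose the weight on $\sigma s$. Test $*$ forces the resulting continuation value to be large at some point $(z,w)$ above a given $z$. Tests $j$ and $j'$ prevent it from being large at both ends of a conflict.

\subsection{Standard Splittings}

For a belief $\pi$, put
\[
\phi=\pi(\Phi),\qquad \alpha=\min\Big\{\phi,\ \min_{k\in K}\frac{\pi(k)}{2J}\Big\}.
\]
If $\phi>0$, let $z(\pi)\in\Delta(K_-)$ be the law of the first component of a flag drawn from $\pi(\cdot\mid\Phi)$. Let $(p_j(\pi),q_j(\pi))$ be the mean of its component in $P_j$. For $w\in\Delta(K_+)$, the \emph{standard splitting with witness} $w$ has
\[
m_j=\alpha p_j(\pi),\quad m_{j'}=\alpha q_j(\pi),\quad m_*=\alpha\,(z(\pi),w).
\]
The flags take $\out$ and the remaining ordinary mass takes $0$. Thus $m_0(k)\ge\pi(k)/2$ and $b(m_0)=b(\pi)$. If $\phi=0$, the standard splitting is $m_0=\pi$.

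Against a standard splitting, all square brackets in~\eqref{eqpay} are nonnegative, the bonus term does not depend on $c$, and the last term is zero. We obtain the following description of (E3).
\begin{quote}
(BR) A point $u\in U$ is a best reply if and only if $\xi$ and $g$ vanish wherever their brackets are positive, and $\lambda$ minimizes $\sum_\ell\lambda_\ell\langle\pi,\ell\rangle$.
\end{quote}
If $\phi=0$, all brackets of $\xi$ vanish. If $\alpha=\phi>0$, they vanish except for $a=*$ and $k\in K_+$. If $\alpha<\phi$, the bracket of $g_k$ vanishes at each $k$ that minimizes $\pi(k)$.

Call $\pi$ \emph{active} if $\langle\pi,\ell\rangle>0$ for all $\ell\in\mL$. At an active belief,
\[
b(\pi)>0,\quad\alpha=\phi>0,\quad z(\pi)\in Z,\quad(p_j(\pi),q_j(\pi))\in E_j,
\]
and (BR) forces $\lambda=0$, hence $\kappa=0$. At any other belief some minimizing $\lambda$ has $|\lambda|=1$, and $\kappa$ is then free in $[-M,M]^{\mT}$.

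\subsection{Results for the Game}

We prove three lemmas. The first turns a selection into a solution. The second is a step toward the third, which turns a weak solution into a selection.

\begin{lemma}\label{lembuild}
Let $\tau$ be a selection on $Z'\subseteq Z$. Let $\mD$ consist of all beliefs except the active ones with $z(\pi)\notin Z'$. Then $\Gamma_E$ has a solution on $\mD$. If $Z'=Z$ and $\tau$ is Borel, there is a Borel solution.
\end{lemma}

\begin{proof}
At $\pi\in\mD$ use the standard splitting, with witness $\tau(z(\pi))$ where this is defined and a fixed witness elsewhere. One exception, for the last period, is made in Case 3. Each successor of $\pi$ is $\pi$ itself or has $\phi\in\{0,1\}$, so it lies in $\mD$.

Below we choose $u$ to satisfy (BR). We define $V$ as the unique bounded solution of (E1), by backward induction or by contraction. Flags have only one legal action, so it remains to check (E2) for ordinary types.

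\emph{Case 1: $\phi=0$.} Take $\xi\equiv M$, $g=0$, $c\equiv\frac12$ and $\kappa=0$. Let $\lambda$ put weight $e_t$ on $\sigma s$ and no weight elsewhere. If $2\pi$ is on the graph of $\tau$, set
\[
e_t=\frac{2(1-\delta)}{3\sigma\delta}\quad(t<T),\qquad e_T=\frac{2}{3\sigma\delta}\quad(\text{if }T<\infty).
\]
Set $e_t=1$ if $b(\pi)<0$, and $e_t=0$ in all remaining cases. Then (BR) holds, since points of the graph are unbiased.

No action changes the belief, and action $0$ has the largest reward, namely $\sigma e_ts(k)$. Thus (E2) holds. Summing these rewards gives, for $t<T$,
\begin{equation}\label{eqr}
\delta V_{t+1}(\pi,k)=r_t(\pi)s(k),\qquad 0\le r_t(\pi)\le H.
\end{equation}
Here $r_t(\pi)=\frac23$ if $2\pi$ is on the graph, and $r_t(\pi)=0$ at every other $\pi$ with $b(\pi)\ge0$.

\emph{Case 2: $\phi>0$ and $\alpha=0$.} Let $g$ put mass $M$ on an ordinary type of probability zero. Take $\xi=0$, $c\equiv\frac12$, $\kappa=0$ and any minimizing $\lambda$.

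Let $\pi(k)>0$. Then $y(k,0)=\Lambda(k)\le\sigma$. By~\eqref{eqr}, action $0$ has total value within $H$ of $\Lambda(k)$. A test leaves the belief at $\pi$ and has reward at most $\Lambda(k)+\frac53-M<0$. Hence
\[
V_t(\pi,k)\le\max\{\sigma+H,\ \delta V_{t+1}(\pi,k)\},
\]
and iteration gives $V_t(\pi,k)\le\sigma+H$ for all $t$. The total value of a test is therefore at most
\[
\Lambda(k)+\tfrac53-M+\sigma+H\le\Lambda(k)-H.
\]
So action $0$ is optimal.

\emph{Case 3: $\alpha>0$.} If $t=T<\infty$, use any saddle point of the one-shot payoff $\langle m,y\rangle$. Now let $t<T$. For $a\in\{0\}\cup\mT$ the posterior $\nu_a$ falls under Case 1. Write $r^a=r_t(\nu_a)$. The gain of type $k$ from taking test $a$ instead of $0$ is
\begin{equation}\label{eqgain}
B(k,a)-\xi(k,a)-|g|+\rho_as(k),
\end{equation}
where $\rho_a=\kappa_a+r^a-r^0$. We make all these gains zero. At a belief that is not active, we take a minimizing $\lambda$ with $|\lambda|=1$. Any $\rho\in[0,\frac76]^{\mT}$ can then be obtained by the choice of $\kappa$, because $\frac76+H\le M$.

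Suppose first that $\alpha<\phi$. Then $\pi$ is not active. Take $\rho_*=\frac76$, all other $\rho_a=0$, $\xi=0$ and $c\equiv\frac12$. Let $g$ put mass $\frac12$ on a type $k$ that minimizes $\pi(k)$. Then (BR) holds and~\eqref{eqgain} vanishes.

Suppose next that $\alpha=\phi$. We can arrange that
\begin{equation}\label{eqrho}
\rho_*=\tfrac23,\qquad\rho_j,\rho_{j'}\ge0,\qquad\rho_j+\rho_{j'}\le1 .
\end{equation}
If $\pi$ is not active, we do so by the choice of $\kappa$. If $\pi$ is active, take $\lambda=0$ and $\kappa=0$. Then $r^0=0$ because $b(m_0)>0$, and $r^*=\frac23$ by the choice of witness. The points $p_j(\pi)$ and $q_j(\pi)$ are in conflict, so at most one of them is on the graph. Thus $r^j+r^{j'}\le\frac23$, which gives~\eqref{eqrho}.

In either case take $g=0$, $c_j=\rho_j$ and
\[
\xi(k,a)=B(k,a)+\rho_as(k).
\]
By~\eqref{eqrho} these taxes lie in $[0,2]$, and they vanish for $a=*$ and $k\in K_+$. So (BR) holds and~\eqref{eqgain} vanishes.

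If $T=\infty$, no choice depends on $t$. Finally, suppose that $Z'=Z$ and $\tau$ is Borel. Break ties in a fixed order, choose last-period saddle points semialgebraically, and write points of $U$ as mixed actions using a fixed triangulation. All choices are then Borel, and so is $V$, by value iteration.
\end{proof}

For the converse, put $H'=\sigma\sum_{t=2}^T\delta^{t-1}$, so that $H'\ge1$.

\begin{lemma}\label{lemcont}
For any weak solution there is a function $r:\Delta(\mX)\to[0,H']$ such that
\begin{equation}\label{eqlow}
\delta V_2(\nu,k)\ge r(\nu)s(k)\qquad\forall\,\nu,\ k\in K.
\end{equation}
If $\nu\in\Delta(K)$, then equality holds on the support of $\nu$, and $r(\nu)b(\nu)=H'\min\{0,b(\nu)\}$.
\end{lemma}

\begin{proof}
Start from $\nu$ at time $2$ and let agent 1 take action $0$ in every period. The resulting beliefs do not depend on her type. Let $e_t$ be the weight that agent 2 puts on $\sigma s$ at time $t$ along this path. All other elements of $\mL$ are nonnegative on $K$, and $g\ge0$. So the reward of type $k$ is at least $\sigma e_ts(k)$. Iterating (E1) gives~\eqref{eqlow} with $r(\nu)=\sigma\sum_{t=2}^T\delta^{t-1}e_t$.

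Now let $\nu\in\Delta(K)$, put $W_t(\nu)=\langle\nu,V_t(\nu,\cdot)\rangle$, and fix $e\in\{0,1\}$. Agent 2 can choose $\xi\equiv M$, $g=0$, $\kappa=0$ and a $\lambda$ whose only weight is $e$, placed on $\sigma s$. This holds $\langle m,y\rangle$ to at most $\sigma e\,b(\nu)$. By (E1)--(E3),
\[
W_t(\nu)\le\sigma e\,b(\nu)+\delta\sum_{a:\,m_a\ne0}|m_a|\,W_{t+1}(\nu_a).
\]
The posteriors in this sum lie in $\Delta(K)$, and their average bias is $b(\nu)$. Iteration and boundedness give $\delta W_2(\nu)\le H'e\,b(\nu)$. Together with~\eqref{eqlow},
\[
r(\nu)b(\nu)\le\delta W_2(\nu)\le H'\min\{0,b(\nu)\}\le r(\nu)b(\nu).
\]
Equality holds throughout, which proves both assertions.
\end{proof}

\begin{lemma}\label{lemextract}
If $\Gamma_E$ has a weak solution, then $E$ has a selection. If it has a Borel solution, then $E$ has a Borel selection.
\end{lemma}

\begin{proof}
Let $\pi$ be active, and let $m$ and $u$ be the choices at time $1$ and belief $\pi$. With $r$ from Lemma~\ref{lemcont}, put $r^a=r(\nu_a)$ for $a\in\{0\}\cup\mT$.

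Consider an auxiliary zero-sum game. The maximizer chooses a legal splitting $\hat m$ of $\pi$. The minimizer chooses $\hat u\in U$, with reward array $\hat y$, and numbers $\hat r^a\in[0,H']$. The payoff is
\[
\langle\hat m,\hat y\rangle+\sum_{a\in\{0\}\cup\mT}\hat r^a\,b(\hat m_a).
\]
We claim that $m$ and $(u,(r^a))$ form a saddle point. The minimizer's choice is optimal by (E3) and Lemma~\ref{lemcont}, since $\nu_a\in\Delta(K)$ whenever $m_a\ne0$. For the maximizer,
\[
y(k,a)+r^as(k)\le y(k,a)+\delta V_2(\nu_a,k)\le V_1(\pi,k),
\]
with equality whenever $m_a(k)>0$. This proves the claim.

We exhibit a second saddle point. Let $\bar m$ be any standard splitting. Take $\bar r^0=0$, $\bar r^*=\frac23$ and $\bar r^j=\bar r^{j'}=\frac14$. Let $\bar u$ have $g=0$, $\lambda=0$, $\kappa=0$, $c\equiv\frac12$ and taxes $\bar\xi(k,a)=B(k,a)+\bar r^as(k)$. Every ordinary type then gets zero from every legal action, so $\bar m$ is optimal. The minimizer's choice is optimal by (BR), since $b(\bar m_0)>0$ and the tests are unbiased.

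Saddle points of a zero-sum game are interchangeable. Thus $(\bar u,(\bar r^a))$ is also a best reply to $m$. For each test, $\bar r^a$ is interior to $[0,H']$, so its coefficient $b(m_a)$ is zero. Each tax $\bar\xi(k,a)$ is interior to $[0,M]$ unless $a=*$ and $k\in K_+$, so its bracket in~\eqref{eqpay} is zero. These equalities say that $m$ is a standard splitting, with some witness $w$.

Since $\pi$ is active, (BR) now gives $\kappa=0$ in $u$. Also $r^0=0$, because $b(m_0)>0$. Comparing test $a$ with action $0$ at the first saddle point, and using that taxes are nonnegative, we get
\[
B(k,a)+r^as(k)\ge0\qquad\text{whenever }m_a(k)>0 .
\]
Each test is taken by types of both signs. A type in $K_+$ that takes $*$ gives $r^*\ge\frac23$. Types in $K_-$ that take $j$ and $j'$ give $r^j\le c_j$ and $r^{j'}\le1-c_j$. Writing $\tilde r(p)=r(p/2)$, we have shown that
\begin{equation}\label{eqcons}
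\tilde r(z(\pi),w)\ge\tfrac23,\qquad\tilde r(p_j(\pi))+\tilde r(q_j(\pi))\le1 .
\end{equation}

Fix a distribution on $K$ with full support and positive bias. Mix it with any distribution of full support on $\Phi$, giving the latter a fixed small weight. The result is active. Product distributions on $\Phi$ realize every $z\in Z$ and every pair in $E_j$. Hence $\tilde r(p)+\tilde r(q)\le1$ for every conflict $(p,q)$.

For $z\in Z$, use the product of $z$ with the uniform distributions on the sets $P_j$, and let $\tau(z)$ be the witness at the resulting belief. By~\eqref{eqcons}, $\tilde r\ge\frac23$ on the graph of $\tau$, so the graph contains no conflict. The belief is affine in $z$, so $\tau$ is Borel if the solution is.
\end{proof}

\section{Solvability of the Fixed-Point Equation}\label{secmain}

\subsection{Sentences about the Real Field}

By a \emph{$\Sigma^2_1$ sentence} we mean an existential second-order sentence about the ordered field of reals. It asserts that there are functions $f_i:\R^{d_i}\to\R$ with a given first-order property. Replacing existential first-order quantifiers by further functions (Skolemization) brings it to the form
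\begin{equation}\label{eqsent}
\psi:\qquad\exists f_1\cdots\exists f_l\ \ \forall x_1\cdots\forall x_k\ \ \chi .
\end{equation}
Here $\chi$ is a Boolean combination of inequalities between terms built from the variables, rational constants, $+$, $\times$ and the $f_i$. We say that $\psi$ has \emph{Borel witnesses} if it holds with all $f_i$ Borel.

\subsection{Relation between Sentences and Selection Problems}\label{secrel}

It is convenient to work on cubes. A \emph{cube problem} is a semilinear set of conflicts between points of $[0,1]^d\times[0,1]^e$, where a point may now conflict with itself. It asks for a map $[0,1]^d\to[0,1]^e$ whose graph contains no conflict.

Every cube problem gives an equivalent selection problem. Take $|K_-|=d+2$ and $|K_+|=e+1$. By rational affine injections, identify $[0,1]^d$ with a subset $Z_0$ of $Z$, and $[0,1]^e$ with a subset $W_0$ of $\Delta(K_+)$. The set $Z_0$ has lower dimension than $Z$. When $e=1$, take $W_0=\Delta(K_+)$.

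Call $(z,w)$ \emph{bad} if $z\in Z_0$ and either $w\notin W_0$ or $(z,w)$ conflicts with itself. Fix a rational $z^\circ\in Z\setminus Z_0$. Keep the original conflicts between distinct points, and let every bad point conflict with every point $(z^\circ,w')$. A selection avoids bad points, so its restriction to $Z_0$ solves the cube problem. Conversely, a solution of the cube problem extends by a constant to a selection. Both operations preserve Borel measurability.

\begin{lemma}\label{lemlogic}
From a sentence $\psi$ of the form~\eqref{eqsent} one can compute a selection problem that has a selection if and only if $\psi$ is true. It has a Borel selection if and only if $\psi$ has Borel witnesses.
\end{lemma}

\begin{proof}
We use the standard operation of \emph{flattening}. The arguments of each occurrence of a function symbol are replaced by new universally quantified variables, and the formula is made conditional on these variables being equal to the old arguments.

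First flatten $\psi$. Transport all variables and functions to $(0,1)$ by the bijection $x\mapsto\frac1{1-x}-\frac1x$ from $(0,1)$ to $\R$, and clear the positive denominators. Let the variables range over $[0,1]$, make the formula conditional on their lying in $(0,1)$, and require the functions to take values in $(0,1)$. This gives an equivalent sentence about functions on cubes, with polynomial inequalities.

Next remove multiplication. Add a function $\mu:[0,1]^2\to[0,1]$ that is required to be nondecreasing in its second argument and to satisfy
\begin{gather*}
\mu(x,0)=0,\qquad\mu(x,1)=x,\\
2\mu\big(x,\tfrac{x'+x''}2\big)=\mu(x,x')+\mu(x,x'').
\end{gather*}
These conditions force $\mu(x,x')=xx'$, first for dyadic $x'$ and then for all $x'$. Write each monomial as a nested term in $\mu$. All inequalities are now linear in variables and function values.

Combine the functions into one map $f:[0,1]^d\to[0,1]^e$, setting unused arguments to zero, and flatten again. The sentence becomes
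\[
\exists f\ \ \forall z_1,\dots,z_h:\quad(z_1,\dots,z_h,f(z_1),\dots,f(z_h))\in S,
\]
where each $z_i$ ranges over $[0,1]^d$ and $S$ is semilinear.

Define a cube problem on $[0,1]^{dh}\times[0,1]^{eh}$. Let $(z,w)$ conflict with $(z',w')$ if $(z,w)\notin S$, or if $z_i=z'_j$ and $w_i\ne w'_j$ for some $i,j$. A map avoids conflicts of the second kind exactly when it has the form $z\mapsto(f(z_1),\dots,f(z_h))$ for a single $f$. It then avoids those of the first kind exactly when $f$ satisfies the sentence. Finally pass to the selection problem described above.

Every step is effective and preserves Borel measurability in both directions.
\end{proof}

\subsection{Universality Result}

We can now state the central result.

\begin{theorem}\label{thmain}
Given a rational $\eta\in(0,\frac12]$ and a sentence $\psi$ of the form~\eqref{eqsent}, one can compute a finite Aumann--Maschler game with rational rewards such that the following hold for every $\delta\in[\eta,1-\eta]$ and every $T\in\{2,3,\dots,\infty\}$.
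\begin{enumerate}
\item[(a)] If $\psi$ is true, equation~\eqref{eqfp} has a solution. If $\psi$ is false, it has no solution and no weak solution.
\item[(b)] It has a Borel solution if and only if $\psi$ has Borel witnesses.
\item[(c)] Whether or not $\psi$ is true, the game has an SPBE for each prior.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $E$ from Lemma~\ref{lemlogic}, and take the game $\Gamma_E$.

\emph{Part 1.} If $\psi$ is true, there is a selection, and Lemma~\ref{lembuild} with $Z'=Z$ gives a solution. If there is a weak solution, Lemma~\ref{lemextract} gives a selection, so $\psi$ is true. This proves (a). The Borel assertions of the same lemmas prove (b).

\emph{Part 2.} Given a prior $\pi$, let $Z'=\{z(\pi)\}$ if $\pi$ is active, and $Z'=\emptyset$ otherwise. No point conflicts with itself, so every map on $Z'$ is a selection on $Z'$. Lemma~\ref{lembuild} gives a solution on a set that contains $\pi$, which proves (c).
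\end{proof}

Recall that formulas of \emph{second-order arithmetic} quantify over integers and sets of integers. A \emph{$\Sigma^1_2$ formula} has the form $\exists A\subseteq\N\ \forall A'\subseteq\N\ \chi$, where $\chi$ quantifies only over integers. We identify finite games that have rational rewards and kernels with their integer codes. Completeness refers to computable many-one reductions.

\begin{corollary}\label{cor}
Fix a rational $\delta\in(0,1)$ and $T\in\{2,\dots,\infty\}$. The following hold both in the general model and among Aumann--Maschler games.
\begin{enumerate}
\item[(i)] The set of rational games for which~\eqref{eqfp} has a solution is many-one equivalent to the set of true $\Sigma^2_1$ sentences.
\item[(ii)] This set is not definable by any parameter-free formula of second-order arithmetic.
\item[(iii)] The set of rational games with a Borel solution is $\Sigma^1_2$-complete.
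\item[(iv)] Some game has an SPBE for each prior, but no solution.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Theorem~\ref{thmain} with $\eta=\min\{\delta,1-\delta\}$.

(i) The theorem gives one reduction. For the other, note that $F$ is semialgebraic. Equation~\eqref{eqfp} and boundedness are therefore first-order conditions on the finitely many real functions that make up $V$ and $\theta$.

(ii) The floor function is the only function that vanishes on $[0,1)$ and satisfies $\lfloor x+1\rfloor=\lfloor x\rfloor+1$. From it one obtains $\N$, the map $n\mapsto2^n$ by its recursion, and the binary digits of a real. Every subset of $\N$ is coded by the even-numbered digits of some real. Thus every sentence of second-order arithmetic translates effectively into an equivalent $\Sigma^2_1$ sentence. If the set in (i) were definable, second-order arithmetic would define its own truth, contrary to Tarski's undefinability theorem.

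(iii) Apply this translation to a $\Sigma^1_2$ sentence. If the sentence is true, all its witnesses can be taken Borel. Indeed, $A$ is coded by a constant, the auxiliary functions are Borel, and each existential integer quantifier can be witnessed by the least suitable integer. If it is false, there are no witnesses. Theorem~\ref{thmain}(b) gives hardness.

For membership, describe a Borel function by Borel codes for its rational sublevel sets. The set of Borel codes is $\Pi^1_1$, and on it membership in the coded set is uniformly both $\Sigma^1_1$ and $\Pi^1_1$~\cite{mos}. So the statement that a real codes a solution is $\Pi^1_1$, and the existence of such a real is $\Sigma^1_2$.

(iv) Take a false sentence.
\end{proof}

\section{A Concrete Example}\label{secex}

In this section we write down conflicts that express CH, the statement $2^{\aleph_0}=\aleph_1$. They encode a theorem of Sierpi\'nski~\cite{sier}: CH holds if and only if the square is the union of a set with countable vertical sections and a set with countable horizontal sections. We repeat his short argument within the proof.

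Consider the cube problem with $z=(z_1,z_2)\in[0,1]^2$ and, after rescaling, $w\in[-1,1]$. Let $(z,w)$ conflict with $(z',w')$ if either
\begin{gather}
z_1=z_1',\quad z_2\ne z_2',\quad0\le w\le w'\le2w,\label{eqc1}\\
\text{or}\quad z_2=z_2',\quad z_1\ne z_1',\quad0\le-w\le-w'\le-2w.\label{eqc2}
\end{gather}
The embedding of Section~\ref{secrel} produces no bad points. Let $\Gamma_{\mathrm{CH}}$ be the resulting game. It is a finite zero-sum game with rational rewards and six ordinary types.

\begin{theorem}\label{thch}
Let $\delta\in[\eta,1-\eta]$ and $T\in\{2,\dots,\infty\}$. Equation~\eqref{eqfp} for $\Gamma_{\mathrm{CH}}$ has a solution if and only if CH holds. The same is true of weak solutions and of Lebesgue measurable solutions. Regardless of CH, there is no Borel solution, and every set of at most $\aleph_1$ priors lies in a set on which there is a solution.
\end{theorem}

\begin{proof}
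\emph{Part 1.} Suppose there is a weak solution. Lemma~\ref{lemextract} gives a conflict-free map $\tau:[0,1]^2\to[-1,1]$. Fix $z_1$. By~\eqref{eqc1}, each of the sets $\{0\}$ and $[2^{-i-1},2^{-i}]$ contains $\tau(z_1,z_2)$ for at most one $z_2$. So $\{z_2:\tau(z_1,z_2)\ge0\}$ is countable. By~\eqref{eqc2}, $\{z_1:\tau(z_1,z_2)<0\}$ is countable for each $z_2$. Fubini's theorem shows that $\tau$ is not Borel, so there is no Borel solution.

Suppose that CH fails, and take $I\subset[0,1]$ of size $\aleph_1$. At most $\aleph_1$ values of $z_2$ satisfy $\tau(z_1,z_2)\ge0$ for some $z_1\in I$. Choose another value of $z_2$. Then $\tau(z_1,z_2)<0$ for all $z_1$ in the uncountable set $I$, a contradiction. Hence CH holds.

\emph{Part 2.} Let $I\subseteq[0,1]$ have size at most $\aleph_1$. Well-order it by $\preceq$ so that each element has countably many predecessors. For $x\in I$, choose an injection $n_x$ from $\{x':x'\preceq x\}$ to $\N$. On $I^2$ define
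\[
\tau(z_1,z_2)=\begin{cases}\phantom{-}3^{-n_{z_1}(z_2)}/\sqrt2&\text{if }z_2\preceq z_1,\\-3^{-n_{z_2}(z_1)}/\sqrt2&\text{otherwise.}\end{cases}
\]
Positive values at distinct points with the same $z_1$ differ by a factor of at least $3$. The same holds for negative values with the same $z_2$. So there is no conflict. Extend $\tau$ by a constant on $Z\setminus Z_0$.

Given at most $\aleph_1$ priors, let $I$ consist of the coordinates of those points $z(\pi)$ that lie in $Z_0$. Lemma~\ref{lembuild} gives a solution on a set that contains these priors. Under CH take $I=[0,1]$, which gives a solution on all beliefs.

It remains to check that this solution is Lebesgue measurable. On $Z_0$, the map $\tau$ takes countably many values, all irrational. The $w$-coordinate of $p_j(\pi)$ or $q_j(\pi)$ is an average of fixed rationals with weights $\pi(\cdot\mid\Phi)$. It equals a given irrational only on a hyperplane of beliefs. Also $Z_0$ has lower dimension than $Z$. So, outside countably many hyperplanes, $\pi$ has full support, $b(\pi)\ne0$, $z(\pi)\notin Z_0$, and no $p_j(\pi)$ or $q_j(\pi)$ is on the graph. At such beliefs the formulas of Lemma~\ref{lembuild} for $\theta$ and $V$ do not involve the values of $\tau$ on $Z_0$, and they are Borel.
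\end{proof}

By the theorems of G\"odel and Cohen~\cite{jech}, ZFC neither proves nor refutes CH, provided it is consistent. Under the same proviso, it neither proves nor refutes that the equation of~\cite{sa} has a bounded solution for $\Gamma_{\mathrm{CH}}$ with $\eta=\delta=\frac12$.

\section{Conclusion}

We studied the question of which games admit a solution of the SPBE fixed-point equation on the whole belief space. For rational games it is exactly as hard as deciding existential second-order sentences about the reals, and for Borel solutions it is $\Sigma^1_2$-complete. Both statements hold already for zero-sum games with one static private type. For one such game, solvability is equivalent to the continuum hypothesis.

The difficulty comes from asking one function of the belief to serve all priors. Each of our games has an SPBE for each prior, but different priors place different demands on the continuation values at a shared posterior. In Aumann--Maschler games this is avoided by carrying the vector of continuation values as the state of the uninformed agent~\cite{dm,ros}.

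Our construction uses many types and exact indifference. Whether solvability has a simple description for generic rewards, or for a small number of types, is not settled here.

\begin{thebibliography}{99}

\bibitem{fink} A.~M. Fink, ``Equilibrium in a stochastic $n$-person game,'' \emph{J. Sci. Hiroshima Univ. Ser. A-I}, vol.~28, 1964.

\bibitem{nmt} A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Decentralized stochastic control with partial history sharing: A common information approach,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~7, 2013.

\bibitem{nglb} A.~Nayyar, A.~Gupta, C.~Langbort, and T.~Ba\c{s}ar, ``Common information based Markov perfect equilibria for stochastic games with asymmetric information: Finite games,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~3, 2014.

\bibitem{vsa} D.~Vasal, A.~Sinha, and A.~Anastasopoulos, ``A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~1, 2019.

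\bibitem{ott} Y.~Ouyang, H.~Tavafoghi, and D.~Teneketzis, ``Dynamic games with asymmetric information: Common information based perfect Bayesian equilibria and sequential decomposition,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~1, 2017.

\bibitem{sa} A.~Sinha and A.~Anastasopoulos, ``Structured perfect Bayesian equilibrium in infinite horizon dynamic games with asymmetric information,'' arXiv:1609.04221, 2016.

\bibitem{teams} D.~Tang, H.~Tavafoghi, V.~Subramanian, A.~Nayyar, and D.~Teneketzis, ``Dynamic games among teams with delayed intra-team information sharing,'' \emph{Dyn. Games Appl.}, vol.~13, 2023.

\bibitem{tst} D.~Tang, V.~Subramanian, and D.~Teneketzis, ``Information compression in dynamic games,'' arXiv:2407.12318, 2024.

\bibitem{flt} D.~Fudenberg, D.~Levine, and J.~Tirole, ``Infinite-horizon models of bargaining with one-sided incomplete information,'' in \emph{Game-Theoretic Models of Bargaining}. Cambridge Univ. Press, 1985.

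\bibitem{simon} R.~S. Simon, ``Games of incomplete information, ergodic theory, and the measurability of equilibria,'' \emph{Israel J. Math.}, vol.~138, 2003.

\bibitem{levy} Y.~Levy, ``Discounted stochastic games with no stationary Nash equilibrium: Two examples,'' \emph{Econometrica}, vol.~81, 2013; corrigendum with A.~McLennan, vol.~83, 2015.

\bibitem{uw} M.~Ummels and D.~Wojtczak, ``The complexity of Nash equilibria in stochastic multiplayer games,'' \emph{Log. Methods Comput. Sci.}, vol.~7, no.~3, 2011.

\bibitem{bd} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff, ``Learnability can be undecidable,'' \emph{Nature Mach. Intell.}, vol.~1, 2019; see also arXiv:1711.05195.

\bibitem{tv} S.~Todor\v{c}evi\'c and Z.~Vidny\'anszky, ``A complexity problem for Borel graphs,'' \emph{Invent. Math.}, vol.~226, 2021.

\bibitem{am} R.~J. Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

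\bibitem{ls} L.~Li and J.~Shamma, ``LP formulation of asymmetric zero-sum stochastic games,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{vasal} D.~Vasal, ``Existence of structured perfect Bayesian equilibrium in dynamic games of asymmetric information,'' arXiv:2005.05586, 2020.

\bibitem{dm} B.~De~Meyer, ``Repeated games, duality and the central limit theorem,'' \emph{Math. Oper. Res.}, vol.~21, 1996.

\bibitem{ros} D.~Rosenberg, ``Duality and Markovian strategies,'' \emph{Int. J. Game Theory}, vol.~27, 1998.

\bibitem{mos} Y.~N. Moschovakis, \emph{Descriptive Set Theory}, 2nd~ed. Amer. Math. Soc., 2009.

\bibitem{sier} W.~Sierpi\'nski, \emph{Hypoth\`ese du continu}. Monografie Matematyczne, 1934.

\bibitem{jech} T.~Jech, \emph{Set Theory}, 3rd~ed. Springer, 2003.

\end{thebibliography}

\end{document}
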